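# Finite-sample selective inference for the problem of regions via mean curvature flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selective tests of the hypothesis that the mean of a normal vector with identity covariance lies in a given region. The $p$-value of Terada and Shimodaira for this problem is a function of distance and mean curvature, and its justification is asymptotic. We prove that the same formula, with a global upper bound in place of the local mean curvature, controls the selective type-I error with no remainder term. This holds in every dimension, at every level and at every null parameter, for any closed region that satisfies the bound in a weak sense. Neither smoothness nor convexity is required. The inequality is sharp, and the curvature bound is necessary for validity at all sample sizes. Convex corners violate the bound and are handled by enlarging the region. For a fixed bounded smooth region and a sufficiently large sample size $n$, the formula with the local curvature also becomes valid after an $O(n^{-1})$ change of its $z$-value near the boundary. This holds simultaneously for all selective regions that enter the hypothesis to at most a fixed depth. The proofs use a monotonicity formula for forced mean curvature flow.

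## 1. Introduction

Hypotheses are often chosen by looking at the same data that are then used to test them. Selective inference accounts for this by controlling the type-I error conditionally on the selection event. Finite-sample solutions are known for linear hypotheses (Fithian, Sun and Taylor, 2014; Lee et al., 2016). Related conditioning arguments cover the verification of a winner (Hung and Fithian, 2019) and systems of linear inequalities (Cox and Shi, 2023).

Hypotheses about clusters, trees and competing models are regions of more general shape. In this *problem of regions* (Efron, 1985; Efron and Tibshirani, 1998), two quantities govern the asymptotic theory: the signed distance $t$ from the observation to the hypothesis region $H$, and the mean curvature $\hat\gamma$ of $\partial H$ at the nearest point. The multiscale bootstrap estimates both (Shimodaira, 2004). When $H$ is tested only if the observation falls outside it, Terada and Shimodaira (2017) obtained the selective $p$-value
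$$
\frac{\bar\Phi(t-\hat\gamma)}{\bar\Phi(-\hat\gamma)},\tag{1.1}
$$
where $\bar\Phi$ is the standard normal upper tail. It is used in software for clustering and phylogenetics (Shimodaira and Terada, 2019).

Formula (1.1) comes from an expansion around a half-space. The dimension is fixed, the boundary becomes flat, and the selection probability stays away from zero. It is natural to expect that other features of the shape take over once these conditions are dropped. We show that, for error control, they do not. If the mean curvature of a closed set $H$ is at most $\gamma$ everywhere, then
$$
P(t>r\mid Y\notin H,\mu)\le\frac{\bar\Phi(r-\gamma)}{\bar\Phi(-\gamma)}
\qquad\text{for all }\mu\in H,\ r\ge0.\tag{1.2}
$$
The dimension and the topology are arbitrary. The individual principal curvatures may be large and of either sign, and the boundary may be singular. Conversely, (1.1) cannot be valid at all sample sizes with a constant in place of $\hat\gamma$ unless that constant bounds the mean curvature.

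Our second result keeps the local curvature. For a fixed bounded smooth region and large $n$, an $O(n^{-1})$ change of $t-\hat\gamma$ near the boundary makes the general formula of Terada and Shimodaira valid. Their assumption that the selective region is smooth and nearly parallel to $H$ is replaced by a bound on how deeply it enters $H$.

Both results follow from lower bounds on Gaussian perimeter, proved by moving a set by mean curvature with a suitable forcing term. The closest tools are the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) and the comparison of distance functions with the heat equation (Evans, Soner and Souganidis, 1992). Section 2.4 explains which cases of (1.2) they cover. Our monotonicity formula is modeled on that of Huisken (1990), and we use the regularization of Evans and Spruck (1991). Curvature flows were used to prove isoperimetric inequalities by Topping (1998) and Schulze (2008). We are not aware of an earlier selective inequality under a bound on mean curvature alone.

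Section 2 describes the setting and the $p$-values, and Section 3 gives examples. Section 4 proves (1.2) and its converse, and treats convex corners. Section 5 treats local curvature. Throughout, the model is exactly normal and the geometric quantities are known; the error of estimating them by the multiscale bootstrap is not analyzed. The longer proofs are in the Supplementary Material.

## 2. Computing $p$-values from distance and curvature

### 2.1. Problem setting for selective inference

We observe $Y\sim N_{m+1}(\mu,I_{m+1})$, $m\ge0$. The hypothesis region $H$ is a nonempty closed set. A selective region $S\ne\mathbb R^{m+1}$ is any Borel set of positive measure. Write $d(y,A)$ for the distance from $y$ to a set $A$, and put $s(y)=d(y,S^c)$. A $p$-value is *valid* for $(H,S)$ if
$$
P(p(Y)<\alpha\mid Y\in S,\mu)\le\alpha\qquad\text{for all }\mu\in H,\ 0<\alpha<1 .
$$
For a sample of size $n$ and a fixed region $H_0$, we take $Y=\sqrt n\,\bar X$ and $H=\sqrt nH_0$.

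The signed distance $t$ is positive outside $H$. For smooth, nearly parallel boundaries, the $p$-value of Terada and Shimodaira (2017, Section 4) equals
$$
\frac{\bar\Phi(t-\hat\gamma)}{\bar\Phi(t-\hat\gamma-s)}\tag{2.1}
$$
up to $O(n^{-1})$. When $S=H^c$ we have $s=t$, which gives (1.1).

Let $\phi$ be the standard normal density and $\lambda=\phi/\bar\Phi$ its hazard rate. We use the elementary facts
$$
\lambda(z)>\max(z,0),\qquad \lambda(0)<1,\qquad \lambda'(z)=\lambda(z)\{\lambda(z)-z\}\in(0,1).
$$

### 2.2. Mean curvature of a closed set

For a $C^2$ function $g$ with $\nabla g\neq0$, let $\Delta_\perp g$ be the trace of its Hessian on the hyperplane orthogonal to $\nabla g$. We say that $H$ has *mean curvature at most* $\gamma\in\mathbb R$ if
$$
\tfrac12\Delta_\perp g(x)\le\gamma\,|\nabla g(x)|\tag{2.2}
$$
whenever the restriction of a $C^2$ function $g$ to $H$ has a local maximum at $x$ and $\nabla g(x)\ne0$. Definitions of this kind are standard; see White (2016).

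Suppose that $H=\{(u,v)\mid v\le-h(u)\}$ near the origin, with $h\in C^2$, $h(0)=0$ and $\nabla h(0)=0$. Then (2.2) at the origin says that $\frac12\Delta h(0)\le\gamma$. This is the normalization of $\hat\gamma$ in (1.1), and it is nonnegative for convex $H$.

### 2.3. Our proposed method

**Algorithm 1.** Given $y\in S$, compute $s=d(y,S^c)$ and use (A) or (B).

**(A)** Suppose that $H$ has mean curvature at most $\gamma$, and that $S\subset\{d(\cdot,H)>c\}$ for some $c\ge0$. Return
$$
p_A=\frac{\bar\Phi(c+s-\gamma)}{\bar\Phi(c-\gamma)}.
$$

**(B)** Suppose that a function $\zeta$ and the region $S$ satisfy the conditions of Theorem 5.1. Put $z=\zeta(y,1)$ and return
$$
p_B=\frac{\bar\Phi(z)}{\bar\Phi(z-s)}.
$$

For $S=H^c$ and $c=0$, procedure (A) is (1.1) with $\gamma$ in place of $\hat\gamma$. Procedure (B) is (2.1) with an adjusted $z$-value.

### 2.4. Preview of the theory

Take $\gamma=0$ and $S=H^c$, so that the claim is $P(t>r)\le2\bar\Phi(r)P(S)$. If $P(S)=\bar\Phi(z_0)$, Gaussian isoperimetry gives $P(t>r)\le\bar\Phi(z_0+r)$. This proves the claim when $P(S)\le1/2$, for example when $S$ is convex. Comparison of the distance with reflected Brownian motion gives $P(t>r)\le2\bar\Phi(r)$, which proves the claim when $P(S)=1$. Neither argument reaches the values in between, and a curvature bound does not exclude them.

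We prove instead that every set at distance more than $c$ from $H$ has Gaussian perimeter at least $\lambda(c-\gamma)$ times its Gaussian measure. This bounds the hazard rate of $s(Y)$, and integration gives (1.2).

To obtain the perimeter bound, let the variance $\tau$ decrease from $1$ to $0$ while the set moves by mean curvature plus a forcing term. With the right forcing, its measure minus a multiple of its perimeter can only increase. The curvature bound keeps the moving set away from $H$, by a number of standard deviations that tends to infinity. Its measure therefore tends to zero, so the difference was nonpositive at the start.

## 3. Illustrative examples

### 3.1. Regions with a curvature bound

A closed union of sets with mean curvature at most $\gamma$ has the same bound. In particular, the complement of any open convex set has $\gamma=0$.

The cone $\{(\mu',\mu'')\in\mathbb R^p\times\mathbb R^q\mid|\mu'|\le|\mu''|\}$ has $\gamma=0$ when $1\le p\le q$. Away from the vertex its mean curvature is $(p-q)/(2|\mu|)$. At the vertex (2.2) is vacuous, because the set contains an open double cone.

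Either side of a smooth minimal hypersurface has $\gamma=0$. Consider the side of a catenoid
$$H=\{x\in\mathbb R^3\mid (x_1^2+x_2^2)^{1/2}\ge a\cosh(x_3/a)\},$$
with $\mu=(a,0,0)$. The selection probability tends to $1$ as $a\to0$ and to $1/2$ as $a\to\infty$. Thus all the intermediate values of Section 2.4 occur.

### 3.2. Spherical examples

For a half-space, (1.2) is an equality on the boundary, with $\gamma=0$. For $\gamma\ne0$, put $R=m/(2|\gamma|)$. Let $H$ be the ball of radius $R$ if $\gamma>0$, and its closed exterior if $\gamma<0$. At $\mu\in\partial H$, expansion of $|Y|$ shows that $t$ converges in law to $N(\gamma,1)$ as $m\to\infty$. So the right side of (1.2) is the smallest possible dimension-free bound, for every $\gamma$ and $r$.

Some global condition is needed. Let $H$ be the union of the unit ball and $\{y_{m+1}\le-a\}$, with $a>1$ and $\mu=0$. As $m\to\infty$, the nearest boundary point lies on the flat part with probability tending to one, and there $\hat\gamma=0$. The selective rejection probability of (1.1) then tends to $\Phi(a-\bar\Phi^{-1}(\alpha/2))/\Phi(a)$, which is close to one for large $a$.

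## 4. Finite-sample theory for possibly nonsmooth boundaries

### 4.1. Barriers

To include convex corners, we allow the region to depend on the variance $\tau$. The operators $\nabla$ and $\Delta$ act on the space variable only.

**Definition 4.1.** A family of nonempty sets $(K_\tau)_{0\le\tau\le1}$ is a *$\gamma$-barrier* if $\mathcal K=\{(x,\tau)\mid x\in K_\tau\}$ is closed and the following hold at each $(x,\tau)\in\mathcal K$ with $\tau<1$.

* (B1) $d(x,K_{\tau'})=O(\sqrt{\tau'-\tau})$ as $\tau'\downarrow\tau$.
* (B2) If a $C^2$ function $g$, restricted to $\mathcal K\cap\{\tau'\ge\tau\}$, has a local maximum at $(x,\tau)$ with $\nabla g\ne0$, then $\partial_\tau g+\frac12\Delta_\perp g\le\gamma|\nabla g|$ there.

In reversed time this is a weak subsolution of forced mean curvature flow, as in Barles, Soner and Souganidis (1993). If $H$ has mean curvature at most $\gamma$, then $K_\tau\equiv H$ is a $\gamma$-barrier, since $\partial_\tau g\le0$ at such a maximum.

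### 4.2. The monotonicity formula

Fix $0<\tau_0<1$ and $0<\epsilon\le1$. For a function $f(x,\tau)$, put
$$W=(\epsilon^2+|\nabla f|^2)^{1/2},\qquad \nu=\nabla f/W.$$
Given a scalar field $b$ and a vector field $w$, consider the terminal value problem
$$
\partial_\tau f+\tfrac12W\operatorname{div}\nu=bW+w\cdot\nabla f\quad(\tau_0\le\tau\le1),\qquad f(\cdot,1)=f_1.\tag{4.1}
$$

**Lemma 4.2.** *Let $b$ and $w$ be smooth and bounded, with all derivatives bounded. Let $f_1\in C_c^\infty$ with $0\le f_1\le1$. Then (4.1) has a bounded smooth solution with all derivatives bounded, and $\sup|\nabla f|$ is bounded independently of $\epsilon$. With $\bar b=\sup|b|$ and some constant $C$,*
$$
f(x,\tau)\le\min(1,Ce^{-|x|})+\bar b\,\epsilon\,(1-\tau).\tag{4.2}
$$

*Proof.* See Section A.1. ∎

Let $\phi_\tau$ be the density of $N_{m+1}(0,\tau I)$. Define
$$
\mathcal D=\partial_\tau+\frac{x\cdot\nabla}{2\tau},\qquad
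J=\frac{\operatorname{div}(\phi_\tau\nu)}{\phi_\tau}=\operatorname{div}\nu-\frac{x\cdot\nu}{\tau},\qquad
\beta=b+w\cdot\nu-\frac J2 .
$$
Let $a(x,\tau)>0$ and $\Theta:\mathbb R\to\mathbb R$ be smooth with bounded derivatives, and set
$$
\mathcal M(\tau)=\int\{\Theta(f)-a\,\Theta'(f)W\}\,\phi_\tau\,dx .
$$
The substitution $x=\sqrt\tau\,x'$ shows that $\frac{d}{d\tau}\int F\phi_\tau=\int(\mathcal DF)\phi_\tau$. Equation (4.1) reads $\mathcal Df=W\beta$. Since $\mathcal D\nabla f=\nabla\mathcal Df-\nabla f/(2\tau)$ and $\nu\cdot\nabla f=W-\epsilon^2/W$, we have
$$
\mathcal DW=\nu\cdot\nabla(W\beta)-\frac W{2\tau}+\frac{\epsilon^2}{2\tau W}.
$$
Differentiating $\mathcal M$ and integrating the term $\nu\cdot\nabla(W\beta)$ by parts gives
$$
\mathcal M'=\int\Theta'W\Big[\beta(1+aJ+\nu\cdot\nabla a)+\frac a{2\tau}-\mathcal Da\Big]\phi_\tau
-\epsilon^2\!\int a\Big[\frac{\Theta'}{2\tau W}+\Theta''\beta\Big]\phi_\tau.\tag{4.3}
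$$

We choose the forcing so that the first bracket is minus a square. Given $z_1\in\mathbb R$, let $z_*(\tau)$ solve
$$
z_*'=-\frac{\lambda(z_*)-z_*}{2\tau},\qquad z_*(1)=z_1 .
$$
In the variable $\vartheta=-\frac12\log\tau$, this is $dz_*/d\vartheta=\lambda(z_*)-z_*$. The right side is positive and globally Lipschitz. Hence $z_*$ exists on $(0,1]$, and $z_*(\tau)\to\infty$ as $\tau\downarrow0$. Also $(z_*/\sqrt\tau)'=-\lambda(z_*)/(2\tau^{3/2})<0$. Therefore
$$
\sqrt\tau\,z_*\ge z_1\tau,\qquad
b_*:=-(\sqrt\tau\,z_*)'=\frac{\lambda(z_*)-2z_*}{2\sqrt\tau}.\tag{4.4}
$$

**Lemma 4.3.** *Take $b=b_*$, $w=0$, $\Theta(f)=f$ and $a=\sqrt\tau/\lambda(z_*)$. Then*
$$
\mathcal M'(\tau)=-\frac a{2\tau}\int\Big\{(\sqrt\tau J+z_*)^2W+\frac{\epsilon^2}W\Big\}\phi_\tau\,dx\le0 .
$$

*Proof.* Write $\xi=\sqrt\tau J$ and $\lambda=\lambda(z_*)$. Then
$$
\beta(1+aJ)=\frac a{2\tau}(\lambda-2z_*-\xi)(\lambda+\xi)=\frac a{2\tau}\{(\lambda-z_*)^2-(\xi+z_*)^2\}.
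$$
The equation for $z_*$ gives $a/(2\tau)-a'=-a(\lambda-z_*)^2/(2\tau)$. Substitute both into (4.3). ∎

The next lemma shows that the solution stays small near a barrier.

**Lemma 4.4.** *Let $(K_\tau)$ be a $\gamma$-barrier, let $c>0$, and suppose that $f_1=0$ on $\{d(\cdot,K_1)\le c\}$. Take $z_1=c-\gamma$, $b=b_*$ and $w=0$, and put $T(\tau)=\sqrt\tau\,z_*(\tau)+\gamma\tau$. Then*
$$
f(x,\tau_0)\le\eta\qquad\text{whenever }d(x,K_{\tau_0})\le T(\tau_0)/2,
$$
*where $\eta\ge\bar b\epsilon$, and $\eta\to0$ as $\epsilon\to0$ with $\tau_0$ fixed.*

*Proof.* See Section A.2. ∎

### 4.3. Valid $p$-values for selective inference

**Theorem 4.5.** *Let $(K_\tau)$ be a $\gamma$-barrier, $\mu\in K_0$ and $c\ge0$.*

(i) *Every bounded Lipschitz function $f\ge0$ that vanishes on $\{d(\cdot,K_1)\le c\}$ satisfies*
$$
E_\mu|\nabla f(Y)|\ge\lambda(c-\gamma)\,E_\mu f(Y).
$$

(ii) *For every selective region $S\subset\{d(\cdot,K_1)>c\}$ and every $r\ge0$,*
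$$
P(s(Y)>r\mid Y\in S,\mu)\le\frac{\bar\Phi(c+r-\gamma)}{\bar\Phi(c-\gamma)}.
$$

*In particular, if $H$ has mean curvature at most $\gamma$, then $p_A$ is valid and (1.2) holds.*

*Proof.* Translate so that $\mu=0$. Suppose first that $c>0$ and that $f_1$ satisfies the conditions of Lemmas 4.2 and 4.4. By Lemma 4.3, Lemma 4.4 and (4.2),
$$
Ef_1(Y)-\frac{E|\nabla f_1(Y)|+\epsilon}{\lambda(c-\gamma)}
\le\mathcal M(1)\le\mathcal M(\tau_0)
\le\eta+P\{d(\sqrt{\tau_0}\,Y,K_{\tau_0})>T(\tau_0)/2\}.
$$
Let $\epsilon\to0$, and then let $\tau_0\to0$. By (B1), $d(0,K_{\tau_0})=O(\sqrt{\tau_0})$, whereas $T(\tau_0)/\sqrt{\tau_0}\to\infty$. The last probability therefore tends to zero, which proves (i) for $f_1$.

Now let $f$ and $c\ge0$ be general. For $\theta>0$, the function $(f-\theta)_+$ vanishes on $\{d(\cdot,K_1)\le c+2\theta'\}$ for some $\theta'>0$. After a cutoff at infinity, mollification and scaling, the preceding case applies with $c+\theta'$. Since $\lambda$ is increasing, (i) follows by passing to the limit.

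For (ii), put $q(r)=P(s(Y)>r)$. If $s(y)>0$, the open ball of radius $s(y)$ around $y$ lies in $S$, so $d(y,K_1)\ge c+s(y)$. Thus (i) applies to $f=\min\{\delta,(s-r)_+\}$ with $c+r$ in place of $c$. Since $s$ is 1-Lipschitz,
$$
q(r)-q(r+\delta)\ge\delta\,\lambda(c+r-\gamma)\,q(r+\delta).
$$
Iterating over a partition of $[0,r]$ and refining it gives
$$q(r)\le q(0)\exp\Big\{-\int_0^r\lambda(c+u-\gamma)\,du\Big\}.$$
This is (ii), because $q(0)\le P(Y\in S)$. For the last assertion, take $K_\tau\equiv H$. ∎

### 4.4. Necessity of the curvature bound

If $H_0$ has mean curvature at most $\gamma_0$, then $\sqrt nH_0$ has mean curvature at most $\gamma_0/\sqrt n$. So Theorem 4.5 applies at every sample size. This property characterizes the bound.

**Theorem 4.6.** *Suppose that a nonempty closed set $H_0$ does not have mean curvature at most $\gamma_0$, and fix $\alpha\in(0,1)$. Then there are $\mu_0\in H_0$ and an open set $S_0\subset H_0^c$ with the following property. For all large $n$, the test $p_A<\al$, where $\al=\alpha$, with $S=\sqrt nS_0$, $c=0$ and $\gamma=\gamma_0/\sqrt n$, has selective rejection probability greater than $\alpha$ at $\sqrt n\mu_0$. If $H_0$ is the closure of a domain with $C^2$ boundary, one may take $S_0=H_0^c$.*

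*Proof.* See Section A.3. ∎

### 4.5. Convex corners

At a convex corner of $H$, inequality (2.2) fails for every $\gamma$. Theorem 4.5 still applies with a barrier that varies with $\tau$. Barriers can be constructed as follows.

**Lemma 4.7.** *Let $F(x,\tau)$ be $C^2$, and suppose that the sets $K_\tau=\{F(\cdot,\tau)\le0\}$ are nonempty and satisfy (B1). If $\partial_\tau F+\frac12\Delta_\perp F\le\gamma|\nabla F|$ wherever $\nabla F\neq0$, then $(K_\tau)$ is a $\gamma$-barrier.*

*Proof.* See Section A.4. ∎

**Corollary 4.8.** *Let $H=\{Q\le0\}$, where $Q$ is a quadratic polynomial with leading part $x^\top Ax$ and $A$ is symmetric. Let $\Gamma$ be the sum of the $m$ largest eigenvalues of $A$. If $S=\{Q>\Gamma\}$ is nonempty, then $2\bar\Phi(s(y))$ is valid for $(H,S)$.*

*Proof.* Take $F=Q-\Gamma\tau$, and note that $\frac12\Delta_\perp Q\le\Gamma$. If $\Gamma\ge0$, the sets $K_\tau$ increase with $\tau$, so (B1) holds. If $\Gamma<0$, then $A$ has a negative eigenvalue. A step of length $r$ along its eigenvector, in a suitable direction, lowers $Q$ by at least a fixed multiple of $r^2$. This gives (B1) and nonemptiness. Apply Theorem 4.5 with $\gamma=c=0$. ∎

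An example is the comparison of non-nested linear models (Efron, 1984), where $Q(\mu)=|P_1\mu|^2-|P_2\mu|^2$ for orthogonal projections $P_1$ and $P_2$. Mallows' $C_p$ prefers the first model when $Q(y)>2\operatorname{tr}A$, and $Q(y)-\operatorname{tr}A$ is the unbiased estimate of $Q(\mu)$. The threshold $\Gamma$ differs from $\operatorname{tr}A$ by at most one. The corollary holds also at the singular points of $\partial H$.

**Corollary 4.9.** *Write a closed set $H\ne\mathbb R^{m+1}$ as a union of closed half-spaces and closed balls of radii $r_i\ge0$. Replace each radius by $(r_i^2+m)^{1/2}$, and let $K$ be the closure of the resulting union. Then $2\bar\Phi(d(y,K))$ is valid for $(H,H^c)$.*

*Proof.* Assume that $K\ne\mathbb R^{m+1}$, since otherwise the test never rejects. Given $\mu\in H$, choose a piece that contains it. A half-space is a constant $0$-barrier. Concentric balls of radius $(r_i^2+m\tau)^{1/2}$ form a $0$-barrier by Lemma 4.7. Theorem 4.5 with $S=K^c$ bounds the rejection probability by $\alpha P(Y\in K^c)\le\alpha P(Y\in H^c)$. ∎

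Every closed set has such a representation. The enlargement is small where $H$ is covered by large balls, but it depends on the dimension.

### 4.6. A bootstrap version

When $\gamma=0$, the distance need not be computed. Couple the multiscale bootstrap replicates as $Y^*_{\sigma^2}=y+B_{\sigma^2}$, where $B$ is a standard Brownian motion, and define
$$
p_{\rm path}(y)=P(Y^*_{\sigma^2}\in H\text{ for some }0\le\sigma^2\le1).
$$

**Corollary 4.10.** *If $H\neq\mathbb R^{m+1}$ has mean curvature at most $0$, then $p_{\rm path}(y)\ge2\bar\Phi(d(y,H))$, with equality for half-spaces. Hence $p_{\rm path}$ is valid for $(H,H^c)$.*

*Proof.* See Section A.5. ∎

## 5. Local curvature for smooth boundary surfaces

If the curvature varies along $\partial H$, a global bound makes $p_A$ conservative at order $n^{-1/2}$. We now remove this loss by letting the weight $a$ in (4.3) depend on position.

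**Theorem 5.1.** *Let $L\ge0$. Let $\zeta$ be smooth and bounded on $\mathbb R^{m+1}\times[0,1]$, with all derivatives bounded, and with $\zeta(\cdot,0)\le0$ on $H$. Assume the following on $\{\zeta\ge-L-1\}$.*

* (C1) *$|\nabla\zeta|\le1$, with equality where $\zeta\le2$.*
* (C2) *For every vector $\nu$ with $|\nu|\le1$,*
$$
\partial_\tau\zeta+\tfrac12(\Delta\zeta-\nu^\top\nabla^2\zeta\,\nu)\le\frac{1-(\nu\cdot\nabla\zeta)^2}{4(L+2)}.
$$

*Then $p_B$ is valid for $(H,S)$ for every selective region $S\subset\{\zeta(\cdot,1)>-L\}$.*

*Proof.* Put $z=\zeta(\cdot,1)$. In Section B.1 we prove the Hardy-type inequality
$$
E_\mu f(Y)\le E_\mu\frac{|\nabla f(Y)|}{\lambda(z(Y))}\tag{5.1}
$$
for $\mu\in H$ and for bounded Lipschitz $f\ge0$ that vanish on $\{z\le-L\}$.

The function $\Lambda=\int_{z-s}^z\lambda(u)\,du$ is Lipschitz. It vanishes outside $S$ and equals $-\log p_B$ on $S$. Almost everywhere on $S$,
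$$
|\nabla\Lambda|\le\{\lambda(z)-\lambda(z-s)\}|\nabla z|+\lambda(z-s)|\nabla s|\le\lambda(z).
$$
Put $q(r)=P(\Lambda>r)$ and apply (5.1) to $f=\min\{\delta,(\Lambda-r)_+\}$. This gives $q(r)-q(r+\delta)\ge\delta q(r+\delta)$. Hence $q(r)\le e^{-r}P(Y\in S)$. ∎

**Corollary 5.2.** *Let $H_0$ be the closure of a bounded domain with $C^\infty$ boundary, let $H=\sqrt nH_0$, and fix $L\ge0$. For all $n\ge n_0(H_0,L)$ there is a function $z_n$, depending only on $H$ and $L$, such that:*

(i) *$z_n(y)=t-\hat\gamma+O(n^{-1})$, uniformly over $y$ with bounded $t$;*

(ii) *$\bar\Phi(z_n)/\bar\Phi(z_n-s)$ is valid for $(H,S)$ for every selective region $S\subset\{t>-L\}$.*

*Proof.* See Section B.2. ∎

This $p$-value agrees with (2.1) to the order at which (2.1) was derived. The threshold $n_0$ does not depend on $S$, $\alpha$ or $\mu$. In particular, $S$ may have corners, and its selection probability may be arbitrarily small.

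## 6. Concluding remarks

The correction for mean curvature is usually regarded as the first term of an expansion. Theorems 4.5 and 4.6 show that it is also a sharp inequality, and that mean curvature is exactly the property of the region that this inequality requires. The barriers give a geometric counterpart to the negative variance $\sigma^2=-1$ of the multiscale bootstrap: the region is moved backward along mean curvature flow for one unit of variance.

Our results give validity, and the tests can be conservative. Away from flat boundaries we claim no exact unbiasedness. Cluster regions with re-entrant edges have no finite curvature bound, so they need a barrier such as that of Corollary 4.9. Computing tight barriers for them, and estimating $z_n$ from bootstrap replicates with a one-sided guarantee, remain open.

## Supplementary Material A. Proofs for the finite-sample theory

### A.1. Proof of Lemma 4.2

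We have $W\operatorname{div}\nu=\operatorname{tr}\{(I-\nu\nu^\top)\nabla^2f\}$. So (4.1) is quasilinear and parabolic in the time $1-\tau$, and it has a smooth solution for a short time.

Each derivative $\partial_if$ solves a linear parabolic equation with source $(\partial_ib)W+(\partial_iw)\cdot\nabla f$. The maximum principle and Gronwall's inequality bound $|\nabla f|$ independently of $\epsilon$. For fixed $\epsilon$, the equation is then uniformly parabolic. The Hölder estimate for the gradient and the Schauder estimates (Ladyzhenskaya, Solonnikov and Ural'tseva, 1968, Chapters IV and VI) bound all derivatives and continue the solution to $\tau_0$. For $b=0$ and $w=0$, this is the construction of Evans and Spruck (1991, Section 4).

Next write
$$bW+w\cdot\nabla f=b\epsilon+\tilde w\cdot\nabla f,\qquad \tilde w=w+\frac{b\,\nabla f}{W+\epsilon}.$$
Thus $f$ solves a linear equation with bounded coefficients and a source of size at most $\bar b\epsilon$. Compare it with $1+\bar b\epsilon(1-\tau)$. Compare it also with $C'e^{C'(1-\tau)-\omega\cdot x}+\bar b\epsilon(1-\tau)$, for each unit vector $\omega$ and a large $C'$. This gives (4.2). ∎

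### A.2. Proof of Lemma 4.4

By (4.4), $T(1)=c$, $T'=\gamma-b$ and $T\ge c\tau$. Put $\delta=c\tau_0/2$, so that $T\ge2\delta$ on $[\tau_0,1]$. Define
$$
G(r)=(1+r/\delta)_+^3,\qquad \eta=\bar b\epsilon+3\delta^{-3/2}\sqrt\epsilon .
$$
Then $G\in C^2$ and $G''\le4\delta^{-3/2}\sqrt{G'}$. Consequently,
$$
\frac{\epsilon^2G''}{2(\epsilon^2+G'^2)}\le2\delta^{-3/2}\sqrt\epsilon.\tag{A.1}
$$
We claim that
$$
\Xi(x,k,\tau)=f(x,\tau)-G(|x-k|-T(\tau))-\eta(1-\tau)\le0
$$
for all $x$, all $\tau\in[\tau_0,1]$ and all $k\in K_\tau$. The lemma follows from the claim, since $G(r)=0$ for $r\le-\delta$.

The claim holds at $\tau=1$, because $f_1=0$ if $|x-k|\le c$ and $G\ge1$ otherwise. Suppose that $\sup\Xi>0$. By (4.2), the growth of $G$ and the closedness of $\mathcal K$, the supremum is attained at some $(x_0,k_0,\tau_*)$ with $\tau_*<1$. Put $r=|x_0-k_0|-T(\tau_*)$.

*Case 1: $r>-\delta$.* Here $x_0\ne k_0$. Let $\omega=(x_0-k_0)/|x_0-k_0|$. Varying $x$ gives
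$$\nabla f=G'\omega\ne0,\qquad \omega^\top\nabla^2f\,\omega\le G''.$$
Apply (B2) at $(k_0,\tau_*)$ to $g(k,\tau)=\Xi(k+x_0-k_0,k,\tau)$. The distance in the argument of $G$ does not depend on $k$, so
$$
\partial_\tau f+G'T'+\eta+\tfrac12\Delta_\perp f\le\gamma G'.
$$
That is, $\partial_\tau f+\frac12\Delta_\perp f\le bG'-\eta$. On the other hand, (4.1) and (A.1) give
$$
\partial_\tau f+\tfrac12\Delta_\perp f
=bW-\frac{\epsilon^2}{2W^2}\,\omega^\top\nabla^2f\,\omega
\ge bG'-\bar b\epsilon-2\delta^{-3/2}\sqrt\epsilon .
$$
This contradicts the choice of $\eta$.

*Case 2: $r\le-\delta$.* The term $G$ now vanishes to third order at $(x_0,k_0,\tau_*)$. Varying $x$ gives $\nabla f=0$ and $\nabla^2f\le0$, so (4.1) yields $\partial_\tau f\ge-\bar b\epsilon$.

For $\tau\downarrow\tau_*$, use (B1) to choose $k\in K_\tau$ with $|k-k_0|=O(\sqrt{\tau-\tau_*})$. At $(x_0,k,\tau)$ the term $G$ is $O((\tau-\tau_*)^{3/2})$. Maximality then gives $\partial_\tau f\le-\eta$, which is again a contradiction. ∎

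### A.3. Proof of Theorem 4.6

Let $g$ violate (2.2) at $\mu_0$, and take $\mu_0=0$. Let $S_0$ be the intersection of $\{g>g(0)\}$ with a small open ball around $0$. It is disjoint from $H_0$. After a rotation, $S_0$ agrees near $0$ with $\{v>-h(u)\}$, where
$$h\in C^2,\qquad h(0)=0,\qquad \nabla h(0)=0,\qquad \gamma_1:=\tfrac12\Delta h(0)>\gamma_0.$$
If $\partial H_0$ is $C^2$, then $H_0^c$ itself has such a representation.

Put $h_n(u)=\sqrt n\,h(u/\sqrt n)$. On $|y|\le\log n$ we have $\nabla h_n=O(n^{-1/2}\log n)$, and hence
$$
s(y)=(v+h_n(u))_+\{1+O(n^{-1}\log^2n)\}.
$$
The remaining $y$ have probability $o(n^{-1})$. Moreover, $\sqrt n\,h_n(u)\to\frac12u^\top\nabla^2h(0)u$, with a bound $C|u|^2$ on this range. Conditioning on $u$ gives
$$
P(s(Y)>r)=\bar\Phi(r-\gamma_1/\sqrt n)+o(n^{-1/2}),
$$
uniformly for bounded $r\ge0$.

The test rejects when $s>r_n$, where $r_n\to r_\alpha=\bar\Phi^{-1}(\alpha/2)>0$. Its selective rejection probability is therefore
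$$
\alpha\Big[1+\{\lambda(r_\alpha)-\lambda(0)\}\frac{\gamma_1-\gamma_0}{\sqrt n}+o(n^{-1/2})\Big].
$$
This exceeds $\alpha$ for large $n$. ∎

### A.4. Proof of Lemma 4.7

Let $g$ be as in (B2) at $(x_0,\tau_*)$. Subtracting $|x-x_0|^4+(\tau-\tau_*)^2$ makes the maximum strict. Maximize $g-jF_+^3$ over a small compact neighborhood of $(x_0,\tau_*)$ in $\{\tau\ge\tau_*\}$. The maximizers converge to $(x_0,\tau_*)$ as $j\to\infty$.

At a maximizer, put $\kappa=3jF_+^2$. For large $j$ we have $\nabla g=\kappa\nabla F\ne0$, so $\kappa>0$ and $\nabla F\ne0$. Also $\partial_\tau g\le\kappa\,\partial_\tau F$ and $\Delta_\perp g\le\kappa\Delta_\perp F$. Hence the inequality in (B2) holds at the maximizer. Let $j\to\infty$. ∎

### A.5. Proof of Corollary 4.10

Write $d=d(\cdot,H)$. Let a $C^2$ function $g$ touch $d$ from below at $x\notin H$, and let $k\in H$ be nearest to $x$. Since $g\le|\cdot-k|$ near $x$, with equality at $x$, we have $\nabla g=\omega:=(x-k)/|x-k|$ and $\omega^\top\nabla^2g\,\omega\le0$. Also, $g(\cdot+x-k)$ restricted to $H$ has a local maximum at $k$, so $\Delta_\perp g\le0$. Thus $\Delta g\le0$, and $d$ is superharmonic on $H^c$.

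Apply Itô's formula to mollifications of $d$, and use $|\nabla d|=1$ almost everywhere on $H^c$. Until $H$ is hit, this gives $d(y+B_r)\le d(y)+\tilde B_r$ for a standard one-dimensional Brownian motion $\tilde B$. So $H$ is hit by time $1$ whenever $\tilde B$ reaches $-d(y)$ by time $1$. By the reflection principle, that event has probability $2\bar\Phi(d(y))$. For a half-space the two events coincide. Validity follows from Theorem 4.5. ∎

## Supplementary Material B. Proofs for local curvature

### B.1. Proof of (5.1)

Take $\mu=0$. By approximation and scaling, it suffices to treat $f_1\in C_c^\infty$ with $0\le f_1\le1$ that vanishes on $\{\zeta(\cdot,1)\le-L\}$. In this subsection write
$$
z=\zeta/\sqrt\tau,\qquad\lambda=\lambda(z),\qquad\ell=\lambda-z>0.
$$
Solve (4.1) with
$$
b=-\frac{\lambda}{2\sqrt\tau},\qquad w=\frac{\ell\,\nabla\zeta}{\sqrt\tau}.
$$

**Step 1: confinement.** Take $z_1=-L$, and put $T=\sqrt\tau\,z_*$ and $\delta=\sqrt{\tau_0}$. By (4.4), $T\ge-L$ and $T'=-b_*$. Since $dz_*/d\vartheta<1$ wherever $z_*\ge0$, we also have $T\le\vartheta e^{-\vartheta}<1$. Define $G$ and $\eta$ as in Section A.2, with this $\delta$. We claim that
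$$
f\le G(\zeta-T)+\eta(1-\tau).\tag{B.1}
$$
This holds at $\tau=1$. If it fails, then by (4.2) the difference has a positive maximum at some $\tau<1$. At that point $G<1$, so $\zeta<T$, and
$$
\nabla f=G'\nabla\zeta,\qquad
\nabla^2f\le G'\nabla^2\zeta+G''\nabla\zeta\nabla\zeta^\top,\qquad
\partial_\tau f\le G'(\partial_\tau\zeta-T')-\eta .
$$

If $\zeta\le T-\delta$, these relations contradict (4.1), because $\eta>\bar b\epsilon$.

Otherwise $-L-1<\zeta<1$. Then $|\nabla\zeta|=1$ nearby, so $\nabla^2\zeta\,\nabla\zeta=0$, and (C2) gives $\partial_\tau\zeta+\frac12\Delta\zeta\le0$. By (A.1), the left side of (4.1) is at most
$$b_*G'-\eta+2\delta^{-3/2}\sqrt\epsilon .$$
The right side is at least
$$\frac{(\lambda-2z)G'}{2\sqrt\tau}-\bar b\epsilon\ \ge\ b_*G'-\bar b\epsilon ,$$
because $z<z_*$ and $\lambda(z)-2z$ is decreasing. This contradiction proves (B.1).

**Step 2: monotonicity.** Fix $\theta>0$. Let $\Theta$ be smooth with bounded derivatives and zero on $(-\infty,\theta]$, with $0\le\Theta'\le1$ and $\Theta(u)\ge u-2\theta$. Take $\epsilon$ so small that $\eta<\min(\theta,1)$. By (B.1), $\Theta(f)$ and $\Theta'(f)$ vanish unless $\zeta>T-\delta\ge-L-1$.

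Use (4.3) with $a=\sqrt\tau/\lambda$. Put
$$
\rho=\nu\cdot\nabla\zeta,\qquad \xi=\sqrt\tau J,\qquad \Omega=\lambda+\xi-\ell\rho,\qquad X=\frac\ell\lambda\nabla\zeta .
$$
Since $(1/\lambda)'=-\ell/\lambda$, we have $\nabla a=-X$, and
$$
\beta=\frac{\ell\rho-\Omega}{2\sqrt\tau},\qquad
1+aJ+\nu\cdot\nabla a=\frac\Omega\lambda,\qquad
\frac a{2\tau}-\mathcal Da=\frac\ell\lambda\Big(\partial_\tau\zeta-\frac z{2\sqrt\tau}\Big)+\frac{x\cdot X}{2\tau}.
$$
The divergence of $\Theta'(f)\{WX-(X\cdot\nabla f)\nu\}\phi_\tau$ integrates to zero. This gives
$$
\int\Theta'W\,\frac{x\cdot X}\tau\,\phi_\tau
=\int\Theta'W\{\operatorname{div}X-\nu^\top\nabla X\,\nu-J\,\nu\cdot X\}\phi_\tau
+\epsilon^2\!\int\Theta''\,\nu\cdot X\,\phi_\tau .
$$
Insert these formulas into (4.3), using $(\ell/\lambda)'=-(1-z\ell)/\lambda$. We obtain
$$
\mathcal M'\le\int\frac{\Theta'W}\lambda
\Big[\ell\big\{\partial_\tau\zeta+\tfrac12(\Delta\zeta-\nu^\top\nabla^2\zeta\,\nu)\big\}-\frac{\Omega^2+R}{2\sqrt\tau}\Big]\phi_\tau+O(\epsilon^2),\tag{B.2}
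$$
where
$$
R=(1-z\ell)(|\nabla\zeta|^2-\rho^2)+\ell(1-\rho)(z-\ell\rho).
$$
The remainder is $O(\epsilon^2)$ for fixed $\tau_0$ and $\Theta$. Its only term containing second derivatives of $f$ is a multiple of
$$\epsilon^2\!\int a\Theta''J\,\phi_\tau=-\epsilon^2\!\int\nu\cdot\nabla\{a\Theta''(f)\}\,\phi_\tau,$$
and $|\nabla f|$ is bounded independently of $\epsilon$.

By (C2), the bracket in (B.2) is nonpositive provided that
$$
R\ge\frac{\ell\sqrt\tau}{2(L+2)}(1-\rho^2).\tag{B.3}
$$
If $-L-1\le\zeta\le2$, then $|\nabla\zeta|=1$. Since $\ell\lambda=\lambda'\in(0,1)$,
$$
R=(1-\rho)\{1+\rho(1-\ell\lambda)\}\ge\tfrac12(1-\rho^2).
$$
Also $\ell\le1+\max(-z,0)$, so $\ell\sqrt\tau\le L+2$, and (B.3) follows.

If $\zeta>2$, then $z>2$, $\ell<1$ and $z\ell<1$. Hence $R\ge\ell(1-\rho)\ge\frac12\ell(1-\rho^2)$, which again gives (B.3).

**Step 3: conclusion.** Step 2 and (B.1) give
$$
\mathcal M(1)\le\mathcal M(\tau_0)+O(\epsilon^2)
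\le2P\big\{\zeta(\sqrt{\tau_0}\,Y,\tau_0)>\sqrt{\tau_0}\,(z_*(\tau_0)-1)\big\}+O(\epsilon^2).
$$
Since $\zeta(0,0)\le0$, we have $\zeta(x,\tau)\le C(|x|+\tau)$. The probability therefore tends to zero as $\tau_0\to0$. Letting $\epsilon$, $\tau_0$ and $\theta$ tend to zero, in this order, proves (5.1). ∎

### B.2. Proof of Corollary 5.2

Move each point of $\partial H$ along its outer normal by $\tau$ times the mean curvature at that point. Let $D(x,\tau)$ be the signed distance to the resulting surface. After division by $\sqrt n$, these surfaces are within $O(n^{-1})$ of $\partial H_0$ in every $C^k$ norm. Hence there is $r_0>0$ such that, for large $n$, $D$ is smooth on $\{|D|<4r_0\sqrt n\}$, with $\|\nabla^2D\|=O(n^{-1/2})$ there.

On $\{D=0\}$, the normal speed and the mean curvature both equal $\hat\gamma+O(n^{-3/2})$. Thus $\partial_\tau D+\frac12\Delta D=O(n^{-3/2})$ on this surface. Differentiating $|\nabla D|^2=1$ gives
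$$
\nabla D\cdot\nabla\big(\partial_\tau D+\tfrac12\Delta D\big)=-\tfrac12\operatorname{tr}\{(\nabla^2D)^2\},
$$
which is nonpositive and $O(n^{-1})$. So there is a constant $C$ such that
$$\partial_\tau D+\tfrac12\Delta D\le C/n\qquad\text{on }\{-L-2\le D<4r_0\sqrt n\}.$$

Let $\chi$ be smooth and nondecreasing. Take it to be the identity on $[-r_0\sqrt n,r_0\sqrt n]$, concave on $[0,\infty)$, and constant on each half-line beyond $\pm2r_0\sqrt n$. Put
$$\zeta=\chi(D-C\tau/n).$$
Then $\zeta(\cdot,0)\le0$ on $H$, and (C1) holds with $L+1$ in place of $L$.

On $\{\zeta\ge-L-2\}$ we have $0\le\chi'\le1$ and $\chi''\le0$. Using $\nabla^2D\,\nabla D=0$, the left side of (C2) is at most
$$
-\tfrac12\chi'\,\nu^\top\nabla^2D\,\nu
\le O(n^{-1/2})\{1-(\nu\cdot\nabla D)^2\}
\le O(n^{-1/2})\{1-(\nu\cdot\nabla\zeta)^2\}.
$$
Thus (C2) also holds with $L+1$ for large $n$.

Take $z_n=\zeta(\cdot,1)$. The displacement $\hat\gamma$ is $O(n^{-1/2})$, and its Lipschitz constant along $\partial H$ is $O(n^{-1})$. This gives (i), and it also gives $\{t>-L\}\subset\{z_n>-L-1\}$ for large $n$. Theorem 5.1 now gives (ii). ∎
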